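# Team Games of Stochastic Differential Systems with Noiseless Subsystem Information as Limits of Centralized Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum principles for decentralized stochastic differential systems are necessary for team optimality, but in the absence of convexity they need not be sufficient. This paper gives necessary and sufficient conditions without convexity. Each decision maker observes an arbitrary subset of independent Brownian sources. The action sets are compact, the coefficients are Lipschitz, and the costs are continuous, nonnegative and satisfy a moment bound. The diffusion coefficient may be controlled and degenerate.

We show that the optimal team pay-off is the increasing limit of the optimal pay-offs of explicit centralized, fully observed, finite-dimensional control problems. Team optimality is therefore characterized by smooth subsolutions of classical Hamilton–Jacobi–Bellman (HJB) equations. The results extend to noiseless state feedback, in the weak formulation, when the observed subsystems have local, uncontrolled, invertible diffusion coefficients and bounded normalized drifts.

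For bounded Lipschitz data with uncontrolled diffusion, and with some source observed by nobody, the worst-case convergence rate is polynomial if and only if any two information sets are equal or disjoint.

**Index Terms.** Team Optimality, Stochastic Differential Systems, Nonclassical Information Structures, Dynamic Programming, Exchangeable Arrays.

## I. Introduction

Centralized stochastic control has two main tools. The minimum principle identifies candidates for optimality. Dynamic programming decides whether a candidate is globally optimal, and it needs no convexity.

Charalambous and Ahmed [1] asked whether the classical theory can handle several decision makers (DMs) with different information. Extending the static theory of Radner [3], they derived a minimum principle in which each DM minimizes a conditional Hamiltonian; see [2] for a treatment of feedback information by a change of measure. These conditions do not distinguish team optimality from person-by-person optimality. For example, take no dynamics, two binary actions, and the running cost $\ell(1,1)=0$, $\ell(0,0)=1$, $\ell(0,1)=\ell(1,0)=2$. The pair $(0,0)$ satisfies the conditional Hamiltonian inequalities, even among relaxed strategies, but it is not team optimal.

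This paper supplies the second tool, for arbitrary overlaps between the sets of subsystems that the DMs observe.

**The Replicated System**

Suppose DM 1 observes $W^1$ and DM 2 observes $W^2$. Take $k$ independent copies of each Brownian motion and run $k^2$ plants,

$$dX^{ab}=f(X^{ab},U^{1,a},U^{2,b})\,dt+\sigma_1(X^{ab},U^{1,a},U^{2,b})\,dW^{1,a}+\sigma_2(X^{ab},U^{1,a},U^{2,b})\,dW^{2,b}.$$

A single controller sees everything. It chooses one action for each row and one for each column, and it minimizes the average cost of the plants. This problem has no information constraint. Let $V_k$ be its optimal pay-off and $V$ that of the team. Section II gives the construction for general subsets.

**Team Game Optimality Conditions**

Under Assumptions 1 below (compact action sets, Lipschitz coefficients, nonnegative continuous costs with a moment bound), the results are the following.

**(a)** $V_1$ is the centralized optimal pay-off, and $V_k\uparrow V$ (Theorem 1).

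**(b)** A decentralized strategy is team optimal if and only if it satisfies the HJB inequalities of the replicated systems with arbitrarily small slack (Theorem 2).

**(c)** Both statements hold for noiseless state feedback, where signaling is possible. Here the observed subsystems must have local, uncontrolled, invertible diffusion coefficients and bounded normalized drifts (Theorem 3).

**(d)** Let the data be bounded and Lipschitz and the diffusion uncontrolled. If the information sets are pairwise equal or disjoint, then $V-V_k=O(k^{-1/8}(\log k)^{1/4})$. If two sets intersect and differ, and some source lies in neither, the worst-case gap is at least $c(\log k)^{-5}$ (Theorem 4).

Statement (a) is not a law of large numbers. The controller may have far more action variables than there are independent samples, and it fits them to the samples. Moreover, rapidly switching actions in the diffusion coefficient create new noises in the limit, and the DMs must reproduce these without communicating.

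**Relation to Earlier Work**

In discrete time, teams admit dynamic programs whose states are probability laws and whose actions are decision rules [4], [6], [7]. Pradhan and Yüksel [8] justify time discretization for certain continuous-time teams. Saldi et al. [9] approximate finite teams by linear programs over extendible non-signaling policies. These methods keep the information constraints, and they do not produce fully observed finite-dimensional diffusion problems.

The closest result in continuous time is due to Bouchard and Tan [14], building on [15], [16]. They approximate a single partially informed controller by a fully informed one who applies a common action to many particles. Their convergence theorem assumes that the volatility of the observed noise is uncontrolled. It allows mean-field costs, which are not considered here.

Copying independent sources in all combinations is the inflation method of causal inference [10]. Static counterparts of (a) occur in property testing and hypergraph limit theory [11]–[13]. The contribution here is the causal, continuous-time theorem for arbitrary overlaps and controlled diffusion, together with the classification of rates.

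Section II formulates the problems. Section III proves convergence, Section IV derives the optimality conditions, and Section V treats rates. Section VI lists open questions.

## II. Team Games and Their Replicas

### A. The Team Game

Write $\mathbb Z_k=\{1,\dots,k\}$. *Source* $j\in\mathbb Z_m$ consists of a random vector $\xi^j$ and a standard vector Brownian motion $W^j$. All of these are independent. DM $i\in\mathbb Z_N$ has an action set $\mathbb A^i$ and an *information set* $S_i\subset\mathbb Z_m$. The state in $\mathbb R^n$ and the pay-off are

$$dx=f(t,x,u_t)\,dt+\sum_{j=1}^m\sigma_j(t,x,u_t)\,dW^j,\qquad x(0)=\chi(\xi),\tag{1}$$

$$J(u)=\mathbb E\Big\{\int_0^T\ell(t,x(t),u_t)\,dt+\varphi(x(T))\Big\}.\tag{2}$$

A *control* is any progressively measurable process in $\prod_i\mathbb A^i$, on any filtered probability space on which $\xi$ is known at time $0$ and $W$ is a Brownian motion.

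**Assumptions 1.**

**(A1)** Each $\mathbb A^i$ is a compact metric space. The maps $f,\sigma,\chi,\ell,\varphi$ are continuous, $\ell,\varphi\ge0$, and $\mathbb E|\chi(\xi)|^4<\infty$.

**(A2)** The maps $f,\sigma$ are Lipschitz in $x$, uniformly in $(t,u)$, and locally Lipschitz in $(t,x)$, uniformly in $u$.

**(A3)** $\mathbb E\,\ell(t,x(t),u_t)^2$ and $\mathbb E\,\varphi(x(T))^2$ are bounded uniformly in $t$ and in the control.

For example, (A3) holds if the costs have polynomial growth and $x(0)$ has moments of all orders.

**Problem 1 (Team Optimality).** A *decentralized strategy* is a control in which each $u^i$ is progressively measurable for the completed filtration generated by the sources $j\in S_i$. Let $V$ be the infimum of $J$ over decentralized strategies. A strategy is *team optimal* if $J(u)=V$.

Giving all DMs a random element independent of the sources does not lower $V$, as one sees by conditioning on it. We call such an element *common randomness*.

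### B. The Centralized Problems

Take independent copies $(\xi^{j,c},W^{j,c})$, $c\in\mathbb Z_k$, of each source. For $a\in\mathbb Z_k^m$ put $\xi^a=(\xi^{j,a_j})_j$ and $W^a=(W^{j,a_j})_j$.

An *action array* $U$ has one entry $U^{i,b}\in\mathbb A^i$ for each $i$ and each $b\in\mathbb Z_k^{S_i}$. Write $U^a=(U^{i,a|S_i})_{i\le N}$, where $a|S_i$ is the restriction of $a$. The replicated system is

$$dX^a=f(t,X^a,U^a_t)\,dt+\sum_j\sigma_j(t,X^a,U^a_t)\,dW^{j,a_j},\qquad X^a(0)=\chi(\xi^a).\tag{3}$$

Its running and terminal costs are

$$\ell_k(t,X,U)=k^{-m}\sum_a\ell(t,X^a,U^a),\qquad\varphi_k(X)=k^{-m}\sum_a\varphi(X^a).$$

**Problem 2 (Centralized Replica).** Let $V_k$ be the infimum of the resulting pay-off over array processes that are progressively measurable for the filtration generated by **all** the copies.

This is a classical stochastic control problem in $\mathbb R^{nk^m}$. For $k=1$ it is the centralized version of Problem 1.

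**Lemma 1.** *Under Assumptions 1, $V_k\le V_{k+1}\le V$.*

*Proof.* Given a decentralized strategy $u$, let $U^{i,b}$ be the rule $u^i$ applied to the copies indexed by $b$. We call $U$ the *replica of $u$*. Every plant has pay-off $J(u)$, so $V_k\le V$.

Given a control at level $k+1$, delete one uniformly chosen copy of each source. The expected average pay-off of the remaining plants is unchanged. Conditioning on the choice and on the deleted copies gives controls at level $k$. ∎

The next lemma removes the state equation from the problem.

**Lemma 2.** *Suppose Assumptions 1 hold and let $\varepsilon>0$. There are finite sets $\hat{\mathbb A}^i\subset\mathbb A^i$, Borel roundings $u^i\mapsto\hat u^i\in\hat{\mathbb A}^i$ that fix $\hat{\mathbb A}^i$, a uniform time grid, and a bounded continuous function $\Phi$ such that every control satisfies*

$$|J(u)-\mathbb E\,\Phi(\xi,Y)|\le\varepsilon,\qquad Y(t)=\Big(\int_0^t1_{\{\hat u_s=\alpha\}}ds,\ \int_0^t1_{\{\hat u_s=\alpha\}}dW(s)\Big)_{\alpha\in\prod_i\hat{\mathbb A}^i}.$$

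*The function $\Phi$ depends on $Y$ only through its values on the grid.*

*Proof.* By (A3), capping $\ell$ and $\varphi$ at a large constant changes $J$ by at most $\varepsilon/2$, for all controls.

Round to the nearest point of a fine net. Let $\bar s$ be the last grid point not after $s$, and define

$$d\bar x=f(\bar s,\bar x(\bar s),\hat u_s)\,ds+\sigma(\bar s,\bar x(\bar s),\hat u_s)\,dW,\qquad\bar x(0)=x(0).$$

Gronwall's inequality gives

$$\sup_t\mathbb E|x(t)-\bar x(t)|^2\le C\,\mathbb E\int_0^T\big|(f,\sigma)(s,x(s),u_s)-(f,\sigma)(\bar s,x(\bar s),\hat u_s)\big|^2ds.$$

The right side tends to zero, uniformly in the control, as the grid and the nets are refined. Indeed, the coefficients are uniformly continuous on compact sets and grow linearly, the fourth moments of $x$ are bounded, and $\mathbb E|x(s)-x(\bar s)|^2\le C(s-\bar s)$.

Hence the capped pay-off evaluated along $(\bar s,\bar x(\bar s),\hat u_s)$ converges uniformly too. This cost is a continuous function of $\xi$ and the grid increments of $Y$. Truncating it outside its range of attained values gives $\Phi$. ∎

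## III. Convergence of the Centralized Pay-offs

**Theorem 1.** *Under Assumptions 1, for arbitrary information sets $S_1,\dots,S_N$,*

$$V_k\uparrow V\qquad\text{as }k\to\infty.$$

Put $V_\infty=\lim V_k\le V$. Throughout this section, fix $\varepsilon$ and the objects of Lemma 2. We first pass to an infinite symmetric array. We then make its relaxed control constant on short time intervals, while preserving the symmetry. Finally we reproduce its law with decentralized strategies.

### A. Exchangeable Families

A *label* is a pair $(j,c)$, which names copy $c$ of source $j$. We consider countable families of Polish-valued random variables in which the index of each variable involves finitely many labels, called its *support*.

A family is *exchangeable* if its law is invariant under finite permutations of the copies of each source. Its law is then invariant under all injections of the copies of each source, since on finitely many labels an injection agrees with a finite permutation. We may therefore use any countably infinite set of copies, and restricting to an infinite subset of them does not change the law.

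A *partial index* $b$ is a set of labels with at most one label per source. Its *type* is the set of sources that occur in it.

For the next lemma, let $c$ range over the integers. Call the labels with $c\le0$ *reference* labels and the others *active*. For a family $H$ and a partial index $b$ of active labels, let $H\langle b\rangle$ consist of the variables supported by $b$ together with the reference labels.

The lemma is a relative form of the Aldous–Hoover representation. The method of proof is classical [17], [18].

**Lemma 3.** *Let $H$ be a family and let $B=(B^b)$ be indexed by partial indices, with $(H,B)$ exchangeable. There are Borel maps $F_S$, $S\subset\mathbb Z_m$, such that*

$$\big(H,(B^b)_{b\text{ active}}\big)\overset{d}{=}\Big(H,\big(F_{\mathrm{type}(b)}(H\langle b\rangle,(\zeta_{b'})_{b'\subset b})\big)_{b\text{ active}}\Big).$$

*Here the $\zeta_b$ are independent uniform variables, independent of $H$.*

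*Proof.* For active $b$, with $b'$ ranging over active partial indices, put

$$\mathcal R=\big(H,(B\langle b'\rangle)_{b'\not\supset b}\big),\qquad\mathcal R'=\big(H\langle b\rangle,(B\langle b'\rangle)_{b'\subsetneq b}\big).$$

Let $\eta$ be a bounded function of finitely many variables in $B\langle b\rangle$. Choose an injection $g$ that fixes $b$ and the supports of those variables, and sends all other labels to reference labels. Then

$$(\eta,\mathcal R)\overset d=(\eta,g\mathcal R),\qquad\sigma(g\mathcal R)\subset\sigma(\mathcal R')\subset\sigma(\mathcal R).$$

The nested conditional expectations $\mathbb E[\eta|g\mathcal R]$ and $\mathbb E[\eta|\mathcal R]$ have equal $L^2$ norms, so they coincide. Hence $\mathbb E[\eta|\mathcal R]=\mathbb E[\eta|\mathcal R']$.

Thus the conditional law of $B\langle b\rangle$ given $\mathcal R$ is a function of $\mathcal R'$. By exchangeability, this function depends only on the type of $b$.

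List the active partial indices so that each follows its proper subsets. Generate $B\langle b\rangle$ in this order from its conditional law, using $\zeta_b$. No earlier index contains $b$, so the joint law is correct. Composing the maps used for the subsets of $b$ gives $F_{\mathrm{type}(b)}$. ∎

### B. The Limit Array

Let $\mathbb U$ be the compact space of action arrays with infinitely many copies and with entries in the finite sets $\hat{\mathbb A}^i$. The letters $C,C'$ denote its cylinder sets, of which there are countably many. Put $C_{a,\alpha}=\{U:U^a=\alpha\}$. Fix an array $U^*$ whose entries do not depend on the labels.

**Lemma 4.** *There is an exchangeable family $\mathcal E=(\xi^{j,c},\Lambda(C),M^{j,c}(C))$, where the $\xi^{j,c}$ are independent copies of the $\xi^j$, with the following properties in its natural filtration.*

**(1)** *$\Lambda_t(C)=\int_0^tq_s(C)\,ds$, where $q$ is a predictable process of probability measures on $\mathbb U$. The map $\mathcal E\mapsto q$ commutes with permutations of the copies.*

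**(2)** *The $M^{j,c}(C)$ are continuous martingales starting at zero, with*

$$\langle M^{j,c}(C),M^{j',c'}(C')\rangle=1_{\{(j,c)=(j',c')\}}\,\Lambda(C\cap C')\,I.$$

**(3)** *For $Y^a=\big(\Lambda(C_{a,\alpha}),(M^{j,a_j}(C_{a,\alpha}))_j\big)_\alpha$, one has $\mathbb E\,\Phi(\xi^a,Y^a)\le V_\infty+2\varepsilon$.*

*Proof.* Take an $\varepsilon$-optimal control at level $k$ and round it. Relabel the copies of each source by an independent uniform permutation of $\mathbb Z_k$. Add independent copies for $c>k$, and fill the missing entries from $U^*$. Define

$$\Lambda_t(C)=\int_0^t1_C(U_s)\,ds,\qquad M^{j,c}_t(C)=\int_0^t1_C(U_s)\,dW^{j,c}(s).$$

The laws of these countable families are tight. Let $\mathcal E$ be a subsequential limit as $k\to\infty$.

Exchangeability passes to the limit. So does (2), because all moments of $M$ are uniformly bounded. Property (3) follows by applying Lemma 2 to each plant and averaging.

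Each $\Lambda(C)$ is nondecreasing and 1-Lipschitz, $\Lambda$ is additive in $C$, and $\Lambda_t(\mathbb U)=t$. Let $q_t(C)$ be the left derivative of $\Lambda_t(C)$ when it exists for all $C$, and put $q_t=\delta_{U^*}$ otherwise. By compactness, an additive probability on the cylinder sets extends to a probability measure. This proves (1). ∎

### C. Piecewise Constant Relaxed Controls

Given a mesh $h$ and a probability measure $\nu$ on $\mathbb U$, let $\Gamma(\nu)$ be the law of the array

$$Z^a=\big(h\nu(C_{a,\alpha}),\,(G^{j,a,\alpha})_j\big)_\alpha,$$

where $G$ is centered Gaussian with

$$\mathrm{Cov}(G^{j,a,\alpha},G^{j',a',\alpha'})=h\,1_{\{j=j',\,a_j=a'_j\}}\,\nu(C_{a,\alpha}\cap C_{a',\alpha'})\,I.\tag{4}$$

The map $\Gamma$ is weakly continuous, since cylinder sets are both open and closed.

**Lemma 5.** *There is a grid $t_l=lh$, $0\le l\le L$, refining that of Lemma 2, with the following property. There is an exchangeable family consisting of the $\xi^{j,c}$, sequences $\mathbf U_l=(U_{l,r})_{r\ge1}$ in $\mathbb U$, and arrays $Z_l$, for $l<L$. With $H_l=((\xi^{j,c}),Z_0,\dots,Z_{l-1})$, it satisfies:*

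**(1)** *$R^{-1}\sum_{r\le R}\delta_{U_{l,r}}$ converges almost surely to a limit $\nu_l$.*

**(2)** *The conditional law of $Z_l$ given $(H_l,\mathbf U_l)$ is $\Gamma(\nu_l)$.*

**(3)** *$\mathbb E\,\Phi(\xi^a,\bar Y^a)\le V_\infty+3\varepsilon$, where $\bar Y^a(t_l)=\sum_{l'<l}Z^a_{l'}$.*

*Proof.* **Step 1: A symmetric coupling of all the measures $q_t$.** Let $\tau$ be uniform on $[0,T]$ and independent of $\mathcal E$. Given $(\mathcal E,\tau)$, draw an array from $q_\tau$. Apply Lemma 3 to this array, with $H=(\mathcal E,\tau)$. For active $b$ and every $t$, put

$$\Upsilon_t^b=F_{\mathrm{type}(b)}\big(\mathcal E\langle b\rangle,t,(\zeta_{b'})_{b'\subset b}\big).$$

The same variables $\zeta$ are used for all $t$.

Now restrict $\mathcal E$ to the active labels, which does not change its law. We obtain a jointly measurable $\mathbb U$-valued process $\Upsilon$ such that $(\mathcal E,\Upsilon)$ is exchangeable and

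$$\mathrm{Law}(\Upsilon_t\mid\mathcal E)=q_t\quad\text{for almost every }t.\tag{5}$$

The process $\Upsilon$ need not be adapted.

**Step 2: Choice of the grid.** For $s\in(0,h)$ and $l\ge1$, put $s_l=t_{l-1}+s$. Define $\Upsilon'_t=\Upsilon_{s_l}$ on $(t_l,t_{l+1}]$, and $\Upsilon'_t=U^*$ on $[0,h]$. The average over $s$ of $\int_0^T\mathbb P(\Upsilon^a_t\ne\Upsilon'^a_t)\,dt$ is at most

$$h+\frac1h\int_0^{2h}\!\!\int_\theta^T\mathbb P(\Upsilon^a_t\ne\Upsilon^a_{t-\theta})\,dt\,d\theta.$$

This tends to zero with $h$, by continuity of translations in $L^1$. Given $\delta>0$, we can therefore choose $h$ and $s$ so that (5) holds at every $s_l$ and

$$\int_0^T\mathbb P(\Upsilon^a_t\ne\Upsilon'^a_t)\,dt\le\delta.\tag{6}$$

Set $\nu_l=q_{s_l}$ for $l\ge1$, and $\nu_0=\delta_{U^*}$. Each $\nu_l$ is known at time $t_l$.

**Step 3: Transport of the noise.** On $\Omega\times[0,T]$, let $\kappa_t(\cdot\mid\upsilon)$ be the conditional law of $\Upsilon'_t$ given the predictable $\sigma$-algebra of $\mathcal E$ and given $\Upsilon_t=\upsilon$. By uniqueness of conditional laws, $\kappa$ commutes with permutations of the copies, up to null sets. By (5), almost everywhere,

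$$\int\kappa_t(C\mid\upsilon)\,q_t(d\upsilon)=\nu_l(C),\qquad t\in(t_l,t_{l+1}].\tag{7}$$

By Lemma 4(2) and the Itô isometry, $M^{j,c}$ extends to an orthogonal martingale measure with intensity $q_t(d\upsilon)\,dt$. We adapt the extension construction of [19]. Put

$$\bar M^{j,c}_t(C)=\int_0^t\!\!\int\kappa_s(C\mid\upsilon)\,M^{j,c}(d\upsilon,ds)+\Xi_t^{j,c}(C).$$

Conditionally on $\mathcal E$, the $\Xi^{j,c}$ are independent centered continuous Gaussian processes with independent increments. Their covariance at time $t$, for the sets $C$ and $C'$, is

$$I\int_0^t\!\!\int\big[\kappa_s(C\cap C'\mid\upsilon)-\kappa_s(C\mid\upsilon)\kappa_s(C'\mid\upsilon)\big]q_s(d\upsilon)\,ds.$$

This covariance is adapted. Hence $M$ remains a martingale in the filtration generated by $(\mathcal E,\Xi)$. In that filtration $\Xi$ is a martingale orthogonal to $M$, because its increments are centered given all of $\mathcal E$ and its own past. The family $(\mathcal E,\bar M)$ is exchangeable.

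By (7), on $(t_l,t_{l+1}]$,

$$d\langle\bar M^{j,c}(C),\bar M^{j',c'}(C')\rangle_t=1_{\{(j,c)=(j',c')\}}\,\nu_l(C\cap C')\,I\,dt.$$

These brackets are known at time $t_l$. By Lévy's characterization, the increments over the interval are conditionally Gaussian given the past.

Define $\bar Y^a$ as $Y^a$ was defined, with $\bar M$ in place of $M$ and the $\nu_l$ in place of $q$. Let $Z_l$ be the array of its increments. The conditional law of $Z_l$ given the past at $t_l$ is $\Gamma(\nu_l)$.

**Step 4: The error.** Take $C=C_{a,\alpha}$. We have the identity $(\kappa-1_C)^2+\kappa-\kappa^2=|\kappa-1_C|$. So each coordinate of $\bar M^{j,c}_t(C)-M^{j,c}_t(C)$ has second moment at most

$$\mathbb E\int_0^T\!\!\int|\kappa_t(C\mid\upsilon)-1_C(\upsilon)|\,q_t(d\upsilon)\,dt=\int_0^T\mathbb P\big(1_C(\Upsilon_t)\ne1_C(\Upsilon'_t)\big)dt\le\delta.$$

By (7), the same quantity bounds the expected change in $\Lambda_t(C)$. Thus $\bar Y^a-Y^a\to0$ in probability on the grid of Lemma 2 as $\delta\to0$. This gives (3) for small $\delta$.

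Finally, given $(\mathcal E,\Xi)$, draw all $U_{l,r}$ independently, with $U_{l,r}$ of law $\nu_l$. The strong law gives (1). Since $\nu_l$ is known at $t_l$, conditioning also on $\mathbf U_l$ does not change the law of $Z_l$ given the past. Since $\nu_l$ is a function of $\mathbf U_l$, property (2) follows. ∎

### D. Decentralized Realization

Call an array process *local* if each $U^{i,b}$ is adapted to common randomness and the copies named in $b$. Each plant then uses a decentralized strategy with common randomness. A local array on $[0,t_l]$ generates a family of the same form as $H_l$: the $\xi^{j,c}$ together with the grid increments of the processes $Y^a$ of Lemma 2.

**Lemma 6.** *For every $l\le L$, the law of $H_l$ is a weak limit of laws generated by local arrays with values in $\mathbb U$.*

*Proof.* The claim is clear for $l=0$. Suppose that $H_l^{(p)}\to H_l$ in law as $p\to\infty$, where each $H_l^{(p)}$ is generated by a local array.

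Split the labels into reference and active labels, and apply Lemma 3 to $(H_l,\mathbf U_l)$. It represents the active entries of $U_{l,r}$ as

$$F_{i,r}\big(H_l\langle b\rangle,(\zeta_{b'})_{b'\subset b}\big).$$

Fix $R$. The maps $F_{i,r}$ take finitely many values. For $r\le R$, approximate them in probability by maps $F'_{i,r}$ with values in $\hat{\mathbb A}^i$ that are almost everywhere continuous for the law of their argument. This is possible because the continuity sets of a probability measure on a Polish space form an algebra that generates the Borel sets.

Divide $(t_l,t_{l+1}]$ into $R$ equal parts. On part $r$, for active $b$, use the action

$$U_r^{i,b}=F'_{i,r}\big(H_l^{(p)}\langle b\rangle,(\zeta_{b'})_{b'\subset b}\big),$$

with fresh uniform variables $\zeta$. Add these variables and all the reference copies to the common randomness.

The resulting array on the active labels is local. Indeed, $H_l^{(p)}\langle b\rangle$ is determined by the enlarged common randomness and by the copies in $b$ up to time $t_l$.

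Given the past, the new stochastic integrals are sums of Brownian increments with known coefficients. By (4), the new increments have conditional law $\Gamma(R^{-1}\sum_{r\le R}\delta_{U_r})$.

Now let $p\to\infty$, then $F'\to F$, and then $R\to\infty$. We use the continuous mapping theorem, the continuity of $\Gamma$, and Lemma 5(1)–(2). The laws converge to that of $(H_l,Z_l)$ restricted to the active labels. By exchangeability, this is the law of $H_{l+1}$. ∎

*Proof of Theorem 1.* Fix $a$. The variable $\Phi(\xi^a,\bar Y^a)$ is a bounded continuous function of $H_L$. For any local array with values in $\mathbb U$, Lemma 2 gives $V\le\mathbb E\,\Phi(\xi^a,Y^a)+\varepsilon$. Lemmas 5 and 6 therefore give $V\le V_\infty+4\varepsilon$. Since $\varepsilon$ is arbitrary, Lemma 1 completes the proof. ∎

## IV. Necessary and Sufficient Conditions of Optimality

### A. Nonanticipative Information Structures

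The generator of (3) is

$$\mathcal L^U\psi=\sum_a\langle f(t,X^a,U^a),D_a\psi\rangle+\frac12\sum_j\sum_{a,a':\,a_j=a'_j}\mathrm{tr}\big[\sigma_j(t,X^a,U^a)^*\,D^2_{aa'}\psi\;\sigma_j(t,X^{a'},U^{a'})\big].$$

Let $\mathcal S_k$ be the set of $C^{1,2}$ functions $\psi$ on $[0,T]\times\mathbb R^{nk^m}$, constant outside a compact set, that satisfy the HJB inequalities

$$\partial_t\psi+\min_U\{\mathcal L^U\psi+\ell_k(t,X,U)\}\ge0,\qquad\psi(T,\cdot)\le\varphi_k.\tag{8}$$

The minimum is pointwise and is taken jointly over the actions of all DMs. No conditional expectation appears.

For a decentralized strategy $u$ with replica $(X,U)$, define the *slack*

$$\Delta(u,\psi)=\mathbb E\Big\{\int_0^T\big[\partial_t\psi+\mathcal L^{U_t}\psi+\ell_k\big](t,X(t),U_t)\,dt+\varphi_k(X(T))-\psi(T,X(T))\Big\}.$$

By (8), the integrand and the terminal difference are nonnegative.

**Theorem 2 (Team Optimality Conditions).** *Under Assumptions 1,*

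$$V=\sup_k\ \sup_{\psi\in\mathcal S_k}\mathbb E\,\psi(0,X(0)).\tag{9}$$

*For every decentralized strategy $u$,*

$$J(u)-V=\inf_k\ \inf_{\psi\in\mathcal S_k}\Delta(u,\psi).$$

*In particular, $u$ is team optimal if and only if, for every $\varepsilon>0$, there are $k$ and $\psi\in\mathcal S_k$ with $\Delta(u,\psi)\le\varepsilon$.*

The proof uses the following result of Krylov [20, Section 2]; see also [21]. Consider a finite-horizon control problem with a compact action set and a possibly degenerate diffusion. Suppose its coefficients and costs are continuous, bounded, and Lipschitz in time and state uniformly in the action. Then for every $\varepsilon>0$ there is a $C^{1,2}$ function that satisfies the HJB differential inequality and is uniformly within $\varepsilon$ of the value function.

*Proof.* Itô's formula gives $\Delta(u,\psi)=J(u)-\mathbb E\psi(0,X(0))$. This proves "$\ge$" in (9) and reduces all the assertions to (9). By Theorem 1, it remains to find, for given $k$ and $\varepsilon$, a function $\psi\in\mathcal S_k$ with $\mathbb E\psi(0,X(0))\ge V_k-5\varepsilon$.

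By inf-convolution and capping, $\ell_k$ and $\varphi_k$ are increasing, locally uniform limits of nonnegative bounded continuous functions that are Lipschitz in $(t,X)$. By (A3), we can choose such minorants so that the optimal pay-off is at least $V_k-\varepsilon$. Let $K_1$ bound the total cost with these minorants.

Put $\Theta=e^{C(T-t)}(1+|X|^2)$, with $C$ so large that $(\partial_t+\mathcal L^U)\Theta\le0$ for all $U$. Choose $\eta>0$ with $\eta\,\mathbb E\Theta(0,X(0))\le\varepsilon$.

Compose the coefficients of (3) with the projection onto the ball $|X|\le R$. The probability of leaving this ball tends to zero uniformly in the control. So for large $R$ every pay-off changes by at most $\varepsilon$, and also $\eta R^2\ge K_1+1$.

The value function $v$ of the truncated problem satisfies $v\le K_1$ and $\mathbb Ev(0,X(0))\ge V_k-2\varepsilon$. Let $\psi_0$ be Krylov's function for this problem, and set

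$$w=\psi_0-\varepsilon-\eta\Theta.$$

Then $w$ satisfies (8) on the ball, $w\le-1$ outside it, and $\mathbb Ew(0,X(0))\ge V_k-5\varepsilon$.

Take a smooth convex function $\rho$ that is constant on $(-\infty,-1]$ and satisfies $\rho(r)=r$ for $r\ge0$. Then $0\le\rho'\le1$ and $r\le\rho(r)\le r^+$. The function $\psi=\rho(w)$ is constant outside the ball. Moreover,

$$(\partial_t+\mathcal L^U)\psi\ge\rho'(w)(\partial_t+\mathcal L^U)w\ge-\ell_k,\qquad\psi(T,\cdot)\le w(T,\cdot)^+\le\varphi_k.$$

Thus $\psi\in\mathcal S_k$, and $\psi\ge w$. ∎

### B. Feedback Information Structures

Now let $x=(x^1,\dots,x^m)$ with $x^j(0)=\xi^j$. DM $i$ uses a nonanticipative Borel functional of the **states** $x^j$, $j\in S_i$. The actions of one DM can now change the information of another. Solutions are understood in the weak sense.

**Assumptions 2.**

**(B1)** Every subsystem observed by some DM has the form

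$$dx^j=\sigma^j(t,x^j)\big[\theta^j(t,x,u_t)\,dt+dW^j\big].$$

The matrix $\sigma^j$ is Lipschitz and has a bounded inverse. The normalized drift $\theta^j$ is bounded, continuous, and Lipschitz in $(t,x)$ uniformly in $u$.

**(B2)** Every other subsystem has the form $dx^j=f^j(t,x,u_t)\,dt+\sigma^j(t,x,u_t)\,dW^j$, with continuous coefficients satisfying (A2).

**(B3)** The action sets are compact metric spaces. The costs are continuous, nonnegative and of polynomial growth. The $\xi^j$ have moments of all orders.

We use the change of measure of [2], [5]. The *reference team* has state $(x,y)$, where the terms $\theta^j$ are removed from (B1) and

$$dy=\sum_{j\text{ observed}}\Big(\langle\theta^j,dW^j\rangle-\tfrac12|\theta^j|^2dt\Big),\qquad y(0)=0.$$

Its costs are $e^y\ell$ and $e^y\varphi$.

**Theorem 3 (Feedback Team Optimality Conditions).** *Under Assumptions 2, every feedback strategy has a weak solution, unique in law. The reference team satisfies Assumptions 1 and has the same strategies and pay-offs as the feedback team. Consequently, Theorems 1 and 2, applied to the replicas of the reference team, characterize the optimal feedback pay-off and feedback team optimality.*

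*Proof.* In the reference team an observed state solves $dx^j=\sigma^j(t,x^j)\,dW^j$. It is a strong solution, and $W^j=\int(\sigma^j)^{-1}dx^j$. Hence $x^j$ and source $j$ generate the same completed filtration, which does not depend on the strategy. This identifies feedback strategies with the decentralized strategies of the reference team, up to null sets.

Since $\theta$ is bounded, $e^y$ is a martingale. By Girsanov's theorem, the density $e^{y(T)}$ turns the reference system into a weak solution of the feedback system with the same pay-off. Conversely, the inverse change of measure turns any weak solution into the reference system, whose law is unique.

Finally, $x$ and $e^y$ have moments of all orders, uniformly in the control. This gives (A3). Conditions (A1) and (A2) are immediate. ∎

## V. Rate of Convergence

Fix the information sets. Let $\mathcal D(K)$ be the class of teams that satisfy Assumptions 1 and the following conditions:

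- $\sigma$ does not depend on $u$.
- $f,\sigma,\ell,\varphi$ are bounded by $K$ and are $K$-Lipschitz in all variables.
- Each $\mathbb A^i$ is a subset of a unit cube.
- $T$ and the dimensions of $x,W,u$ are at most $K$.

Put $e_k(K)=\sup_{\mathcal D(K)}(V-V_k)$.

**Theorem 4.**

**(I)** *If any two information sets are equal or disjoint, then for $k\ge2$,*

$$e_k(K)\le C\,(\log k)^{1/4}k^{-1/8},\qquad C=C(K,N,m).$$

**(II)** *Suppose two information sets intersect and differ, and some source belongs to neither. Then there are $K_0,c>0$ such that, for $K\ge K_0$ and all large $k$,*

$$e_k(K)\ge c\,(\log k)^{-5}.$$

*In particular, if some source is observed by no DM and $K$ is large, then $e_k(K)$ decays polynomially if and only if any two information sets are equal or disjoint.*

### A. Equal or Disjoint Information Sets

The proof combines subsampling, as in [11], [12], with a mutual information bound of the kind used in [22].

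*Proof of (I).* **Step 1: One source per DM.** Merge DMs that have the same information set. Treat each nonempty information set as one block of sources, and the unobserved sources as one more block.

Match the copies within each block by independent uniform permutations, and keep only the plants that respect the matchings. The expected average pay-off is unchanged. So merging each block into a single source does not increase $V_k$.

Give the unobserved block to a dummy DM with one action. Give a dummy source to a DM with an empty information set. These changes preserve $V$ and do not increase $V_k$. We may therefore assume that $m=N$ and $S_i=\{i\}$.

**Step 2: Finitely many action sequences.** Take any control $U$ at level $k$. Let $h=T/L$ and $t_l=lh$. Let $\tau_l$ be independent uniform times in $(t_{l-1},t_l)$. On $(t_l,t_{l+1}]$ replace $U$ by $U_{\tau_l}$, rounded to a $1/L$-net. Use a constant action on $[0,h]$.

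Consider one plant, with old control $u$, old state $x$ and new control $\tilde u$. For $g=f$ or $g=\ell$, the integral

$$\int_0^t\big[g(s,x(s),\tilde u_s)-g(s,x(s),u_s)\big]ds$$

differs by $O(L^{-1/2})$ in mean-square norm from

$$\sum_{1\le l\le t/h}\Big[h\,g(t_l,x(t_l),u_{\tau_l})-\int_{t_{l-1}}^{t_l}g(t_l,x(t_l),u_s)\,ds\Big].$$

Given $(x,u)$, the summands are independent, centered and $O(h)$. The sum is therefore also $O(L^{-1/2})$. Since $\sigma$ is uncontrolled, Gronwall's inequality shows that the pay-off changes by $O(L^{-1/2})$.

Each DM now has finitely many action sequences. Let $B\ge1$ bound the logarithm of the number of joint sequences. We may take $B\le CL\log(2L)$.

Let $\mathsf c(\omega,v)$ be a bounded Borel version of the cost for source paths $\omega$ and a deterministic action sequence $v$. By pathwise uniqueness on successive intervals, it also gives the cost of adapted sequences.

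Let $\mu^i$ be the empirical law of the $k$ pairs (source path, action sequence) of DM $i$. The new pay-off is

$$\mathbb E\int\mathsf c\,d(\mu^1\otimes\dots\otimes\mu^N).\tag{10}$$

**Step 3: Replacement of one empirical law.** We replace $\mu^1,\dots,\mu^N$ in turn by random laws $\gamma^1,\dots,\gamma^N$. Each realization of $\gamma^i$ will be the law of a nonanticipative randomized strategy of DM $i$, driven by a source with the correct distribution. After the last replacement, (10) is at least $V$.

At stage $i$, let $\nu$ be the product of the other current factors. Given everything so far, draw $R$ independent samples $(\omega'_r,v'_r)$ from $\nu$. Let $\nu_R$ be their empirical law.

Write $\mathsf c(\omega,v;\nu)$ for the cost integrated over the other factors. For each fixed path $\omega$ of source $i$, Hoeffding's inequality and a union bound give, conditionally on everything before the sampling,

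$$\mathbb E\max_v|\mathsf c(\omega,v;\nu_R)-\mathsf c(\omega,v;\nu)|\le C\sqrt{B/R}.\tag{11}$$

Let $\boldsymbol\omega=(\omega^c)_{c\le k}$ be the copies of source $i$. Let $O$ consist of the copies of all other sources, the $\tau_l$, and the $\omega'_r$. The path marginal of $\nu$ depends only on the other sources, so $O$ is independent of $\boldsymbol\omega$. The variable $v'=(v'_r)_{r\le R}$ has entropy at most $RB$.

Choose a copy $c$ uniformly and independently, and put $(\omega,v)=(\omega^c,v^c)$. Split $\omega$ into its initial variable $\omega_0$ and its Brownian increment paths $\omega_1,\dots,\omega_L$. The action $v_l^c$ on $(t_l,t_{l+1}]$ is a function of $(O,\boldsymbol\omega_{\le l})$.

Given $(O,v')$, define $\gamma^i$ as follows. It draws each $\omega_l$ independently from its true law. It draws $v_l$ from the conditional law of $v_l$ given $(\omega_{\le l},v_{<l},O,v')$. The chain rule for relative entropy gives

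$$\begin{aligned}
\mathbb E\,D\big(\mathrm{Law}(\omega,v\mid O,v')\,\big\|\,\gamma^i\big)
&=\sum_lI(\omega_l;\,\omega_{<l},v_{<l},O,v')\\
&\le\frac1k\sum_l\sum_cI(\omega_l^c;\,\boldsymbol\omega_{<l},O,v')\\
&\le\frac1k\sum_lI(\boldsymbol\omega_l;\,v'\mid\boldsymbol\omega_{<l},O)\le\frac{RB}k.
\end{aligned}$$

The second inequality uses that the $\omega_l^c$ are independent of one another and of $(\boldsymbol\omega_{<l},O)$.

The measure $\nu_R$ is a function of $(O,v')$. By Pinsker's inequality, replacing $\mu^i$ by $\gamma^i$ changes the expected cost against $\nu_R$ by at most $C\sqrt{RB/k}$. To return from $\nu_R$ to $\nu$, integrate (11) against the path marginals of $\mu^i$ and $\gamma^i$. Neither marginal depends on the new samples.

With $R=\lceil\sqrt k\rceil$, each replacement costs at most $C\sqrt B\,k^{-1/4}$. Therefore

$$V-V_k\le CL^{-1/2}+C\sqrt{L\log(2L)}\;k^{-1/4}.$$

Take $L=\lceil k^{1/4}(\log k)^{-1/2}\rceil$. ∎

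### B. Overlapping Information Sets

The construction uses the polynomial consistency test behind the sum-check protocol [23]. A shared Brownian motion supplies the random challenges.

*Proof of (II).* Renumber so that source 1 lies in $S_1\setminus S_2$, source 2 lies in $S_1\cap S_2$, and source 3 lies in neither. The other sources and DMs will not enter the system.

**Step 1: A finite game.** Let $d=\lceil3\log_2k\rceil$, and let $p$ be a prime in $[2d,4d]$. The variable $\xi^1=(z,s)$ is uniform on $\{0,1\}^d\times\{0,1\}$.

In round $l=1,\dots,d$, DM 1 announces an affine polynomial $g_l$ over the field $\mathbb F_p$. Both DMs then see a fresh uniform challenge $r_l\in\mathbb F_p$. After the last round DM 2 announces $y\in\mathbb F_p$. There are $d+1$ checks, numbered $0,\dots,d$:

$$g_1(z_1)=s,\qquad g_{l+1}(z_{l+1})=g_l(r_l)\quad(1\le l<d),\qquad y=g_d(r_d).\tag{12}$$

Consider any decentralized strategy. Compare the two plays obtained from $s=0$ and $s=1$, with all other randomness fixed. They have the same $y$, because DM 2 does not observe source 1.

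Suppose both plays pass all the checks. The two sequences $s,g_1(r_1),\dots,g_d(r_d)$ start differently and end equally. At the first round where they agree, two distinct affine polynomials agree at the fresh challenge. This has probability at most $d/p\le1/2$. Averaging over $s$, all checks pass with probability at most $3/4$.

Now consider the replicated game. The strings $z^1,\dots,z^k$ are distinct except with probability at most $k^22^{-d}\le1/k$. When they are distinct, the controller chooses a multilinear polynomial $g$ over $\mathbb F_p$ with $g(z^c)=s^c$ for all $c$. In each plant it plays

$$g_l(\cdot)=g(r_1,\dots,r_{l-1},\,\cdot\,,z_{l+1},\dots,z_d),\qquad y=g(r_1,\dots,r_d).$$

This is a valid action array, because $y$ does not depend on which copy of source 1 the plant uses. All checks pass in all plants.

**Step 2: Embedding in $\mathcal D(K)$.** Take $T=1$, $\ell=0$, $\mathbb A^1=[0,1]^2$ and $\mathbb A^2=[0,1]$. Identify $\mathbb F_p$ with $\{0,1/p,\dots,(p-1)/p\}$.

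Let $h=1/(2d+1)$. Fix a Lipschitz function $\beta\ge0$, supported in $[0,1]$, with $\int\beta=1$. Put $\beta_j(t)=\beta(t/h-j+1)$, and define

$$P_l=\frac1h\int_0^1\beta_{2l-1}u^1\,dt,\qquad w_l=\frac{1}{\sqrt h\,\|\beta\|_2}\int_0^1\beta_{2l}\,dW^2,\qquad\tilde y=\frac1h\int_0^1\beta_{2d+1}u^2\,dt.$$

Round $P_l$ and $\tilde y$ to the nearest field elements, to obtain the coefficients of $g_l$ and the value $y$. The variables $w_1,\dots,w_d$ are independent standard normals. Divide the line into $p$ equiprobable intervals, and let $r_l$ name the interval that contains $w_l$. The order of play is then that of Step 1.

Let $\xi^3=\lambda$ be uniform on $\{0,\dots,d\}$, and put $z_{d+1}=0$. The state stores $h\lambda$, $h^2z_{\lambda+1}$ and $h^2s$, and it accumulates the integrals needed for check $\lambda$:

$$x(1)=\big(h\lambda,\ h^2(z_{\lambda+1},\,s,\,P_\lambda,\,w_\lambda,\,P_{\lambda+1},\,\tilde y)\big)\in\mathbb R^9.$$

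Because of the factor $h^2$, the coefficients are bounded and Lipschitz in $(t,h\lambda,u)$, uniformly in $d$. The diffusion coefficient is uncontrolled.

Let $\mathcal A$ be the set of points of this form in which the announcements used by check $\lambda$ are exact field elements and that check passes. Put $\varphi=\min\{1,\mathrm{dist}(\cdot,\mathcal A)\}$. This team belongs to $\mathcal D(K_0)$ for some $K_0$ independent of $k$. By Step 1, $V_k\le1/k$.

To bound $V$, put $\eta=1/(8dp)$. The probability that some $w_l$ lies within $\eta$ of an interval endpoint is at most $dp\eta=1/8$. So under any decentralized strategy, with probability at least $1/8$, some check fails and no $w_l$ is that close to an endpoint.

The variable $\lambda$ is independent of the play. On this event it selects a failed check with probability at least $1/(d+1)$. In that case $\varphi(x(1))\ge h^2\eta$, since any closer point of $\mathcal A$ would have the same $\lambda$, the same bits, the same rounded announcements and the same challenge. Thus

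$$V\ge\frac{h^2\eta}{8(d+1)}\ge c\,d^{-5}.$$

Since $V_k\le1/k$ and $d=O(\log k)$, part (II) follows. ∎

## VI. Conclusions and Future Work

Under Assumptions 1 for nonanticipative information, and Assumptions 2 for feedback information, a team game is the increasing limit of classical centralized problems. Their HJB inequalities give necessary and sufficient conditions for team optimality, with no convexity and no nesting of information. In this sense classical dynamic programming does extend to the decentralized systems of [1].

The state dimension $nk^m$ grows with the accuracy required, and Theorem 4 shows that overlapping information can force it to grow very quickly. The following questions remain open.

**(F1)** No upper bound on the rate is proved here for overlapping information sets, controlled diffusions or feedback information. The exponents in Theorem 4 are not claimed to be sharp.

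**(F2)** The results neither assume nor prove that a team optimal strategy exists.

**(F3)** Replication uses a finite list of independent sources. Delayed sharing of observations would need a different construction.
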